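# On the complexity of approximate strong Nash equilibrium: Payoff alignment and smoothed thresholds for a fixed number of agents

Claude

*Autonomous unpublished manuscript*

## Abstract

*Strong Nash equilibrium* (SNE) requires stability against every coalition of agents. Gatti, Rocco and Sandholm showed that the payoffs on the support of a 2–agent SNE lie on a line, and that finding an exact SNE takes smoothed polynomial time. We extend both results to ε–SNEs, in which no coalition can give each member a gain above ε. First, the payoffs of a 2–agent ε–SNE lie, on average, within $O(\varepsilon)$ of a line. The constant is absolute and the order is optimal. Second, we study games with a fixed number $n$ of agents, $m$ actions per agent, and perturbations of magnitude σ. Let $c>0$ be any constant. Suppose $\varepsilon\le\sigma^2/m^{c}$ under Gaussian perturbations, or $\varepsilon\le\sigma^2/m^{n+c}$ under uniform ones. Then, except with probability $m^{-D}$ for any prescribed constant $D$, supports of constant size suffice and the existence of an ε–SNE is decided in polynomial time. For $n\ge3$ and polynomially small σ and ε, both thresholds are sharp for this support guarantee, and the Gaussian one is also sharp for polynomial time unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

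## 1 Introduction

Smoothed analysis asks whether the hardness of a solution concept survives small random changes of the payoffs. For *Nash equilibrium* (NE) it does. Finding an NE of a bimatrix game remains $\mathcal{PPAD}$–hard, under randomized reductions, after inverse–polynomial perturbations [Chen et al., 2009] and even after constant ones [Boodaghians et al., 2020].

*Strong Nash equilibrium* (SNE) [Aumann, 1960] behaves differently. Deciding existence is $\mathcal{NP}$–complete with two agents [Conitzer and Sandholm, 2008; Gatti et al., 2013b] and $\exists\mathbb R$–complete with three [Berthelsen and Hansen, 2020]. However, generic games have only pure SNEs [Dubey, 1986]. Gatti et al. [2013a] showed that a mixed SNE of a 2–agent game forces the payoffs on its support onto a line, and they derived a smoothed polynomial–time algorithm. Braggion et al. [2020] gave a full treatment of the alignment theorem and of genericity for any number of agents. They also showed that, with more than two agents, the support may contain strictly Pareto–dominated outcomes.

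These results rest on exact equations among the payoffs, which a continuous perturbation violates with probability one. They do not apply when agents ignore gains below some $\varepsilon>0$, or when the perturbed payoffs are rounded. Gatti et al. [2013a] left the complexity of approximate SNE open. Three or more agents bring a further difficulty: each proper coalition imposes infinitely many non–convex constraints on the agents outside it.

Our contributions are the following. The number $n$ of agents is fixed and $c>0$ is an arbitrary constant.

- We prove that every 2–agent ε–SNE has a weighted average of the two payoffs whose mean absolute deviation is at most $22\varepsilon$ (Theorem 3.1). The case $\varepsilon=0$ is the alignment theorem.
- For every $n\ge2$, we give an algorithm that finds an ε–SNE or proves that none exists, with no loss in ε. With high probability it runs in polynomial time and needs only supports of constant size. This holds for $\varepsilon\le\sigma^2/m^c$ under Gaussian perturbations and for $\varepsilon\le\sigma^2/m^{n+c}$ under uniform ones. When $c$ is large enough, the expected time is polynomial too (Theorem 5.1). The case $\varepsilon=0$ is the earlier smoothed result, which now also allows fine rounding of the payoffs.
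- For $n\ge3$ and $\sigma,\varepsilon\le m^{-c}$, we show that neither threshold for the support guarantee can be raised by a power of $m$. Deciding existence is $\mathcal{NP}$–hard under randomized reductions for Gaussian perturbations with $\varepsilon\ge\sigma^2m^c$. For uniform perturbations with $\varepsilon\ge\sigma^2m^{c-(n+1)/2}$, expected polynomial time is impossible unless $\mathcal{NP}\subseteq\mathcal{BPP}$ (Theorem 5.5).

## 2 Preliminaries

A game consists of:

- a set of agents $N=\{1,\dots,n\}$, where $n\ge2$ is fixed;
- action sets $A_i$, the largest of which has size $m\ge2$;
- a payoff array $U=(U_1,\dots,U_n):\prod_iA_i\to\mathbb R^n$.

A *profile* of a coalition $C$ is a tuple of independent mixed strategies of its members. We write $A_C=\prod_{i\in C}A_i$, and we extend arrays on $A_C$ to profiles by taking expectations. Inequalities between arrays are entrywise.

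For $\varepsilon\ge0$, a profile $x$ is an *ε–SNE* if there are no nonempty coalition $C$ and profile $z$ of $C$ such that
$$U_i(z,x_{-C})>U_i(x)+\varepsilon\qquad\text{for all }i\in C.$$

A *box* of $A_C$ is a product of nonempty action sets, each of size at most $n+1$. A box has at most $w=(n+1)^n$ points, and there are at most $m^{n(n+1)}$ boxes. An array $W:A_C\to\mathbb R^C$ is *profitable* if some profile $z$ makes every coordinate of $W(z)$ positive. It is *profitable on* a box if such a $z$ is supported in that box.

The following observation underlies the known SNE verification algorithm [Hansen et al., 2008; Gatti et al., 2013b].

**Lemma 2.1.** *Let $W:A_C\to\mathbb R^C$ and let $z$ be a profile of $C$. The strategies of any chosen members of $C$ can be replaced by strategies with at most $n+1$ actions without changing $W(z)$. In particular, a profitable array is profitable on some box.*

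*Proof.* Apply Carathéodory's theorem to one agent at a time. □

We use three standard facts of real algebraic geometry [Basu et al., 2006].

- **(R1)** Every first–order formula over the reals is equivalent to a Boolean combination of polynomial sign conditions.
- **(R2)** A family of $s\ge2$ polynomials of bounded degree in $d\ge1$ variables realizes at most $s^{O(d)}$ sign patterns.
- **(R3)** These patterns, with an algebraic sample point for each, can be computed in $s^{O(d)}$ arithmetic operations and comparisons. For rational input, the bit cost is $s^{O(d)}$ times a polynomial in the input length.

Our upper bounds count arithmetic operations and comparisons. For rational input they also hold on a Turing machine, up to a factor polynomial in the input length.

## 3 Characterization of approximate SNEs

We start with two agents. The following bound depends neither on the number of actions nor on the range of the payoffs.

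**Theorem 3.1.** *Let $(x,y)$ be an ε–SNE of a 2–agent game, with payoffs $(v_1,v_2)$. There is $\lambda\in[0,1]$ such that*
$$\sum_{i,j}x_iy_j\,\bigl|\lambda(U_1(i,j)-v_1)+(1-\lambda)(U_2(i,j)-v_2)\bigr|\le22\varepsilon .$$

*Proof.* Put $V_h=U_h-v_h-\varepsilon$ for $h=1,2$. By assumption:

- $V_1(x,y)=V_2(x,y)=-\varepsilon$;
- $V_1(i,y)\le0$ for every row $i$, and $V_2(x,j)\le0$ for every column $j$;
- no profile makes both $V_1$ and $V_2$ positive.

Let $M=\lambda V_1+(1-\lambda)V_2$, and call a profile *positive* if $M>0$ there. At a positive profile exactly one $V_h$ is positive, and we call $h$ its *type*. Two positive profiles that differ in the strategy of only one agent have the same type. Indeed, the segment between them consists of positive profiles, so it is covered by the disjoint open sets $\{V_1>0\}$ and $\{V_2>0\}$.

*Choice of the line.* The functions
$$P_h(\lambda)=\sum_{(i,j):\,V_h(i,j)>0}x_iy_j\max\{M_{ij},0\}$$
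are continuous and nonnegative, and $P_1(0)=P_2(1)=0$. We can therefore fix λ with $P_1(\lambda)=P_2(\lambda)=:P$. Since $M+\varepsilon$ has mean zero under $(x,y)$,
$$\mathbb E|M+\varepsilon|=2\,\mathbb E\max\{M+\varepsilon,0\}\le4P+2\varepsilon .$$
It remains to prove $P\le5\varepsilon$. Suppose that $P>5\varepsilon$.

*Reduction to four blocks.* Let $I_1$ and $J_1$ be the sets of rows and columns that contain a positive entry of type 1, and let $I_2,J_2$ be their complements. Positive entries in a common row or column have the same type. Hence those of type $h$ lie in $I_h\times J_h$, and $M\le0$ on the two off–diagonal blocks. For a matrix $X$, write
$$X[gh]=\sum_{i\in I_g,\,j\in J_h}x_iy_jX_{ij}.$$

Let $(i,j)$ and $(i',j')$ be positive entries of types 1 and 2. We claim that
$$M_{ij}M_{i'j'}\le M_{ij'}M_{i'j}.\tag{1}$$
Let $y'$ mix $j$ and $j'$ in the ratio $(M_{i'j'}-M_{ij'}):(M_{ij}-M_{i'j})$. Both $M(i,y')$ and $M(i',y')$ are positive multiples of $M_{ij}M_{i'j'}-M_{ij'}M_{i'j}$. If (1) failed, then $(i,j),(i,y'),(i',y'),(i',j')$ would all be positive, and so of the same type. This proves (1).

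Multiplying (1) by $x_iy_jx_{i'}y_{j'}$ and summing gives $P^2\le M[12]\,M[21]$. Hence $M[12]+M[21]\le-2P$. The four blocks sum to $-\varepsilon$, and each diagonal block is at most $P$. Therefore
$$M[11],\,M[22]\ge P-\varepsilon>4\varepsilon .$$

Condition $x$ on $I_h$ and $y$ on $J_h$. The resulting profile is positive. By averaging, we can replace first one strategy and then the other by an action of its support while staying positive. So this profile has type $h$, which gives
$$V_1[11]>4\varepsilon,\qquad V_2[11]\le0,\qquad V_2[22]>4\varepsilon,\qquad V_1[22]\le0 .$$

*A joint deviation.* The sums $r_g=V_1[g1]+V_1[g2]$ are nonpositive and add up to $-\varepsilon$. The same holds for $c_h=V_2[1h]+V_2[2h]$. Double the weights of $x$ on $I_2$ and those of $y$ on $J_1$, and renormalize. Up to a positive factor, the values of $V_1$ and $V_2$ become
$$V_1[11]+r_1+4r_2-2V_1[22]\qquad\text{and}\qquad V_2[22]+c_2+4c_1-2V_2[11].$$
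Both are positive, a contradiction. □

The order of the bound is optimal. Consider the $2\times2$ game in which both agents receive ε on the diagonal and $-\varepsilon$ elsewhere. The uniform profile is an ε–SNE, and the sum in the theorem equals ε for every λ.

With $n$ agents, Theorem 3.1 applies to every pair once the other strategies are fixed. For the algorithm we need a different statement, which concerns the actions of one agent.

**Lemma 3.2.** *Let $x$ be an ε–SNE of an $n$–agent game and let $p\in N$. There are a profile $z$ of $N\setminus\{p\}$ supported in a box, a probability vector $\lambda\in\mathbb R^n$, and $\xi\in\mathbb R$ such that the numbers*
$$f_a=\lambda\cdot U(a,z)-\xi\qquad(a\in A_p)\tag{2}$$
*are nonpositive and satisfy $\sum_ax_p(a)f_a=-\varepsilon$.*

*Proof.* Let $v=U(x)$. Lemma 2.1 gives $z$ with $U(x_p,z)=v$. The convex hull of the points $U(a,z)$ misses the open orthant $v+\varepsilon\mathbf 1+\mathbb R^n_{>0}$. Take for λ the normal of a separating hyperplane, and put $\xi=\lambda\cdot v+\varepsilon$. □

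## 4 Hard–to–solve instances with three or more agents

We now build games that encode a formula and tolerate noise much larger than ε. Literals and clauses serve as actions, as in [Conitzer and Sandholm, 2008]. Here the assignment occupies only a small part of one agent's strategy, so the noise costs her little. A coalition of the other agents checks the assignment.

Let $n\ge3$. Let Φ be a CNF formula with $q$ variables and at most $q$ clauses, each with at most three literals. Put $b=1/20$, and take positive numbers satisfying
$$\delta\le\frac1{9q},\qquad h\le\tau\le\frac b{100q},\qquad16q\delta h\le\varepsilon\le\frac{b\delta}{100n},\qquad g=\frac{b\delta}{10}.\tag{3}$$
Fix a set of *judges*, either $Z=\{2,3\}$ or $Z=\{2\}$.

Agent 1 has a neutral action $o$, a punishing action $\bot$, and $m-2$ actions labelled by literals. A *test* $t$ gives each judge $j$ a function $\varphi_{t,j}:A_1\setminus\{\bot\}\to[-1,1]$. With brackets denoting indicators, the tests are:

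- a budget test, with $\varphi_{t,j}(a)=[a\ne o]-9q\delta$;
- a test for each clause, with $\varphi_{t,j}(a)=7\delta-[\text{the label of }a\text{ is in the clause}]$;
- only when $Z=\{2,3\}$, a test for each variable $u$, with $\varphi_{t,2}(a)=[a\text{ has label }u]-\delta$ and $\varphi_{t,3}(a)=[a\text{ has label }\neg u]-\delta$.

Each agent $j\ge2$ has an action $o$, with label $o$, and $m-1$ actions labelled by tests. Literal and test labels are distributed as evenly as possible. A pure profile of agents $2,\dots,n$ is *quiet* if they all play $o$. It *runs* $t$ if all their labels are $t$. In every other case it is *discordant*.

The ideal payoffs $G$ are as follows.

- Agent 1 receives $-1/2$ from $\bot$. From any other action she receives $0$ against the quiet profile and $-1$ otherwise.
- Each agent $j\ge2$ receives $0$ at the quiet profile and $-1$ at a discordant one.
- If $t$ is run and agent 1 plays $\bot$, each agent $j\ge2$ receives $-1$.
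- If $t$ is run and agent 1 plays $a\ne\bot$, judge $j$ receives $b\varphi_{t,j}(a)$, and every other agent $j\ge2$ receives $b$.

**Definition 4.1 (Hard–to–solve instances).** Write $\mathbf o=(o,\dots,o)$. A game $U$ is a *hard–to–solve instance* for Φ if:

- **(A)** $G-\tau\le U\le G$, except that $0\le U_1(\mathbf o)\le h$;
- **(B)** $U_j(\mathbf o)\ge-g$ for every judge $j$;
- **(C)** every literal labels an action $a$ with $U_1(a,o,\dots,o)\ge-h$;
- **(D)** every test is run by a pure profile $a_{-1}$ with $U_j(o,a_{-1})\ge G_j(o,a_{-1})-g$ for every judge $j$.

**Theorem 4.2.** *Let $U$ be a hard–to–solve instance for Φ.*

1. *If Φ is satisfiable, then $U$ has an ε–SNE.*
2. *In every ε–SNE, agent 1 plays some literal of each clause with positive probability.*
3. *If $Z=\{2,3\}$ and $U$ has an ε–SNE, then Φ is satisfiable.*

*Proof.* Consider any profile $z$ of agents $2,\dots,n$. Let μ be the probability of discord and $t^*$ the most probable label of agent 2. Agreement on a label $t\ne t^*$ has probability at most $z_2(t)z_3(t)\le z_2(t^*)z_3(t)$. Thus
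$$\Pr[\text{agreement on a label other than }t^*]\le\mu.\tag{4}$$

*From an assignment to an ε–SNE.* For each true literal, let agent 1 play the action in (C) with probability $8\delta$. She plays $o$ with the remaining probability, and all other agents play $o$. Call the payoffs $v$.

The largest entry of $U_1$ is $U_1(\mathbf o)$, and $v_1\ge U_1(\mathbf o)-16q\delta h\ge U_1(\mathbf o)-\varepsilon$. So no coalition containing agent 1 can deviate. For $j\ge2$ we have $v_j\ge-\tau$. A proper subset of $\{2,\dots,n\}$ can only create discord, so it cannot gain.

It remains to consider the coalition $\{2,\dots,n\}$. Every judge has $v_j\ge-g-8q\delta\tau\ge-b\delta$. Every test $t$ has a judge with $\mathbb E\varphi_{t,j}\le-\delta$, and this judge gains nothing from any profile that runs $t$. Given a deviation, take such a judge for $t^*$, or any judge if $t^*=o$. By (4), her gain is at most $\mu(b+\tau)+\mu(-1+\tau)\le0$.

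*From an ε–SNE to an assignment.* Let $x$ be an ε–SNE with payoffs $v$. Actions that are worse than a best response by at least $1/4$ have total probability at most $4\varepsilon$.

Agents $2,\dots,n$ can jointly secure $-\tau$ each, so one of them has $v_j\ge-\tau-\varepsilon$. Since $v_j\le b-\mu$, we get $\mu\le0.1$. By (4), they agree on $t^*$ with probability at least $0.8$.

Suppose that $t^*$ is a test. Then $\bot$ gives agent 1 at least $-0.5-\tau$, and her other actions give at most $-0.8+\tau$. Hence $x_1(\bot)\ge1-4\varepsilon$. This makes $v_j<-1/2$ for all $j\ge2$, a contradiction.

So $t^*=o$, and action $o$ gives every agent at least $-0.2-\tau$. Action $\bot$ gives at most $-0.5$, and a test action gives at most $-0.8+b$. It follows that $x_1(\bot)\le4\varepsilon$ and that $x_j(o)\ge1-4\varepsilon$ for $j\ge2$. In particular, $v_j\le4n\varepsilon b\le n\varepsilon$ for $j\ge2$.

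Let $x'$ be $x_1$ conditioned on avoiding $\bot$, and put $y=1-x'(o)$. Say that test $t$ *fails* if every judge has
$$\mathbb E_{x'}\varphi_{t,j}\ge\max\{\delta,\;y/(18q)\}.$$
If $t$ fails, let agents $2,\dots,n$ move to the profile in (D). Against $x'$, each judge receives at least $b\,\mathbb E_{x'}\varphi_{t,j}-g-\tau y\ge0.7b\delta$. The other deviators receive at least $b-\tau\ge0.7b\delta$. Replacing $x'$ by $x_1$ costs at most $8\varepsilon$. Each deviator thus gains at least $0.7b\delta-(n+8)\varepsilon>\varepsilon$. So no test fails.

The budget test now gives $y<18q\delta$. The clause tests then show that each clause has mass above $6\delta$ under $x'$, so it contains a literal of mass above $2\delta$. When $Z=\{2,3\}$, the variable tests show that no two literals of mass above $2\delta$ are complementary. These literals therefore extend to a satisfying assignment. □

## 5 Smoothed complexity of ε–SNE finding

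An adversary chooses a base game $\bar U$ with payoffs in $[-2,2]$. For $0<\sigma\le1$, the game $\tilde U$ is obtained by adding independent noise to every payoff, in one of two models.

- Gaussian perturbation: the noise has mean $0$ and variance $\sigma^2$.
- Uniform perturbation: the noise is uniform on $[-\sigma,\sigma]$.

The input $U$ is obtained by rounding every payoff of $\tilde U$ down to a multiple of ρ, where $\rho=0$ means no rounding. The algorithm receives $U$, σ and ε.

**Theorem 5.1.** *Fix $n\ge2$. Fix $\gamma>0$ in the Gaussian model, or $\gamma>n$ in the uniform model. Suppose that*
$$0\le\varepsilon\le\sigma^2m^{-\gamma}\qquad\text{and}\qquad0\le\rho\le\sigma m^{-\gamma}.$$
*There is a deterministic algorithm that always returns an ε–SNE of $U$ or correctly reports that none exists. For every base game, the following hold.*

1. *For every $D>0$ there is $K=K(n,\gamma,D)$ such that, with probability at least $1-m^{-D}$, the algorithm stops within $m^K$ steps and every ε–SNE payoff vector is attained by an ε–SNE with at most $K$ actions per agent.*
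2. *If $\gamma\ge\gamma_0(n)$, for a suitable constant $\gamma_0(n)$, the expected running time is bounded by a polynomial in $m$ that does not depend on σ or ε.*

The square has a simple explanation in the Gaussian model. The noise separates the best few actions from the others by roughly σ, so the others carry probability roughly $\varepsilon/\sigma$. When $\varepsilon/\sigma\ll\sigma$, moving this probability can affect only a few coalition constraints. We make this precise in three parts: near–ties are rare, games without them admit small supports, and their absence can be tested.

Put $c=\gamma$ in the Gaussian model and $c=\gamma-n$ in the uniform model. Let $L=\lfloor m^{c/8}\rfloor$. We assume $L\ge100n$, since otherwise $m$ is bounded and exhaustive search suffices. Define
$$\text{Gaussian: }\ \eta_1=\eta_2=\frac{\sigma}{5L^3};\qquad\text{uniform: }\ \eta_1=\frac{\sigma}{5L^3m},\quad\eta_2=\frac{\sigma}{5L^3m^{n-1}}.$$
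The hypotheses imply
$$4nL\varepsilon\le\eta_1\eta_2,\qquad\rho\le\eta_2\le\eta_1.\tag{5}$$
Let $\mathcal B$ be the event $\|\tilde U-\bar U\|_\infty\le\sigma L$. It implies $\|U\|_\infty\le2L$, and it fails with probability at most $2nm^ne^{-L^2/2}$.

### 5.1 Near–ties are rare

We use two kinds of *families of scores*. A score is a function of the game and of a real parameter vector θ. Each family comes with pairwise disjoint sets of payoff entries, called *cells*.

*Action families.* Choose an agent $p$ and a box $S$ of $A_{N\setminus\{p\}}$. The parameter is $\theta=(z,\lambda,\xi)$, where $z$ is a profile supported in $S$, λ is a probability vector, and $\xi\in\mathbb R$. The scores are the numbers $f_a$ in (2). Score $f_a$ *reads* one cell, formed by the payoffs on $\{a\}\times S$. The family has *size* 1 and *tolerance* $\eta_1$.

*Coalition families.* Choose a nonempty coalition $C\ne N$, nonempty sets $H_i\subseteq A_i$ for $i\notin C$, and a set $F\subseteq A_C$. The parameter θ consists of a profile $y$ supported in $\prod_{i\notin C}H_i$, a vector $\xi\in\mathbb R^C$, and vectors $\omega_a\in\mathbb R^C$ for $a\in F$. For $s\in\mathbb R$, define
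$$T_F^s(a)=\begin{cases}\omega_a&a\in F,\\(U_i(a,y)-\xi_i-s)_{i\in C}&a\in A_C\setminus F.\end{cases}$$
Each box $B\not\subseteq F$ has the score
$$f_B=\sup\{s:T_F^s\text{ is profitable on }B\}\in\mathbb R\cup\{+\infty\}.$$
The cell of $a\notin F$ is formed by the payoffs on $\{a\}\times\prod_{i\notin C}H_i$, and $f_B$ reads the cells of $B\setminus F$. The family has size $|F|+\sum_{i\notin C}|H_i|$ and tolerance $\eta_2$.

There are $m^{O(\ell)}$ families of size at most $\ell$. Each has $O(\ell)$ real parameters and at most $m^{n(n+1)}$ scores. The scores have two properties.

- **(S1)** A score reads between 1 and $w$ cells and depends on no other payoffs. It is nondecreasing in these payoffs, and it rises by $s$ when all of them rise by $s$.
- **(S2)** For a fixed game, the comparison of a score with a constant, or with another score, is determined by the signs of $O(1)$ polynomials of bounded degree in θ.

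Property (S1) is immediate, as is (S2) for action families. In a coalition family, a comparison is a first–order statement of bounded length about the entries of $T_F^0$ on at most two boxes. These entries are polynomials of degree at most $n$ in θ, so (R1) applies. All these implied constants depend only on $n$.

A family with tolerance η has an *$r$–tie* if, for some θ, all its scores are at most η and there are $wr$ scores, no two reading a common cell, that are at least $-\eta$.

The next lemma is an isolation argument, in the spirit of the winner–gap bounds of Beier and Vöcking [2006] and Röglin and Teng [2009]. Here the scores are nonlinear, and θ may be chosen after the noise is known.

**Lemma 5.2.** *Consider a family of size at most $\ell$ whose cells contain at most β payoffs each. Suppose that*
$$\text{(I)}\ \ L\ge m^{2n(n+1)}\qquad\text{or}\qquad\text{(II)}\ \ L\ge r^2w\beta .$$
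*The probability that $\mathcal B$ holds and the family has an $r$–tie in $U$ is at most $(mL)^{O(\ell)}L^{-r/2}$. The implied constant depends only on $n$.*

*Proof.* Fix an order of the scores. Given a game and θ, define the *greedy sequence* $t_1,t_2,\dots$ as follows: $t_j$ is the first score of maximum value among those that share no cell with $t_1,\dots,t_{j-1}$.

Suppose that θ gives an $r$–tie in $U$. By (S1) and (5), passing from $U$ to $\tilde U$ changes each score by at most η. Each greedy choice excludes at most $w$ of the $wr$ disjoint scores. So in $\tilde U$ the first $r$ greedy scores exist and lie in $[-2\eta,2\eta]$.

For a sequence $\mathbf t=(t_1,\dots,t_r)$ of scores with disjoint cells, let $X_{\mathbf t}$ be the set of games in $\mathcal B$ for which some θ makes the greedy sequence begin with $\mathbf t$, with these $r$ values in $[-2\eta,2\eta]$. This set is semialgebraic, hence measurable. It suffices to bound $\sum_{\mathbf t}\Pr[\tilde U\in X_{\mathbf t}]$.

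For $\mathbf s\in\{1,\dots,L\}^r$, let $d(\mathbf t,\mathbf s)$ be the shift that adds $5\eta s_j$ to every payoff read by $t_j$, for each $j$. Under (I) we allow all $\mathbf s$. Under (II) we allow only $s_1\ge\dots\ge s_r$, which leaves at least $L^r/r!\ge L^{r/2}$ choices. In either case, at most $L$ payoffs are shifted and each cell has at most $L$ payoffs. Under (I) this holds because the whole game has at most $nm^n\le L$ payoffs.

*Shifts lose little probability.* Let π be the density of $\tilde U$. There is a probability density $\pi'$, independent of $\mathbf t$ and $\mathbf s$, such that
$$\pi(u)\le5\,\pi'(u+d(\mathbf t,\mathbf s))\qquad\text{for }u\in\mathcal B.\tag{6}$$
In the Gaussian model take $\pi'=\pi$. Since $\|d\|_1\le\sigma/L$, the logarithm of $\pi(u)/\pi(u+d)$ is at most $1+1/(2L^2)$.

In the uniform model, extend the range of each payoff in a cell upward by $5\eta L$, and let $\pi'$ be uniform on the enlarged product of intervals. An action family has at most $m$ cells, and a coalition family has at most $m^{n-1}$. By the choice of $\eta_1$ and $\eta_2$, the volume grows by a factor of at most $e^{1/(2L)}$.

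*Shifted sets overlap little.* Fix a game $u'$. The *pattern* of θ records all comparisons among the scores at $u'$ and the numbers $(5s\pm2)\eta$, for $1\le s\le L$. By (S2) and (R2), there are at most $\Pi=(mL)^{O(\ell)}$ patterns.

Suppose that $u'=u+d(\mathbf t,\mathbf s)$, where θ witnesses $u\in X_{\mathbf t}$. At $u'$, score $t_j$ lies within $2\eta$ of $5\eta s_j$. Thus $\mathbf t$ and the pattern of θ determine $\mathbf s$. Under (I), $u'$ therefore belongs to at most $\Pi m^{n(n+1)r}\le\Pi L^{r/2}$ of the sets $X_{\mathbf t}+d(\mathbf t,\mathbf s)$.

Under (II), the pattern also determines $\mathbf t$. Indeed, a score that shares no cell with $t_1,\dots,t_{j-1}$ rises by at most $5\eta s_j$, while $t_j$ rises by exactly that amount. By induction on $j$, the greedy sequence at $u'$ still begins with $\mathbf t$. So $u'$ belongs to at most Π shifted sets.

Integrate (6) over $X_{\mathbf t}$, and sum over $\mathbf t$ and the allowed $\mathbf s$. In both cases we obtain $\sum_{\mathbf t}\Pr[\tilde U\in X_{\mathbf t}]\le5\Pi L^{-r/2}$. □

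Since $m\le L^{16/c}$, we can fix an integer κ for which the bound of Lemma 5.2 with $r=\kappa\ell$, summed over all families of size at most $\ell$, is at most $L^{-\ell}$. When $c\ge16$, we take κ to depend only on $n$. Put $\Lambda=nw\kappa(1+w^2\kappa)^w$.

**Definition 5.3.** A game $U$ is *$k$–regular* if $\|U\|_\infty\le2L$ and, for every integer $\ell\in[k,\Lambda k]$, no family of size at most $\ell$ has a $\kappa\ell$–tie.

Lemma 5.2 gives
$$\Pr[U\text{ is not }k\text{–regular}]\le2L^{-k}+2nm^ne^{-L^2/2}.\tag{7}$$
Under (I), this holds for every $k$. For a fixed $k$ and any $c>0$, it holds for all large $m$, because $r$ and β are then bounded and (II) applies.

### 5.2 Regular games admit small supports

**Theorem 5.4.** *Suppose that (5) holds and $U$ is $k$–regular. For every ε–SNE there is an ε–SNE with the same payoffs in which each agent uses at most $n2^n\Lambda k$ actions.*

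*Proof.* Let $x$ be an ε–SNE with payoffs $v$, and fix an agent $p$. We reduce the support of $x_p$ without changing $v$ or the other strategies. Doing this for each agent in turn proves the theorem.

*Most probability lies on a few actions.* For each agent $i$, take the scores given by Lemma 3.2 and put $H_i=\{a:f_a\ge-\eta_1\}$. Regularity gives $|H_i|<w\kappa k$. Markov's inequality gives $x_i(A_i\setminus H_i)\le\varepsilon/\eta_1<1$. Let $y_i$ be $x_i$ conditioned on $H_i$.

Call a profile $x'=(x_p',x_{-p})$ a *candidate* if $x_p'$ agrees with $x_p$ on $H_p$. Fix a nonempty coalition $C\subseteq N\setminus\{p\}$ and define
$$W_{x'}(a)=\bigl(U_i(a,x'_{-C})-v_i-\varepsilon\bigr)_{i\in C}\qquad(a\in A_C).$$
Define $W_y$ in the same way. The array $W_x$ is not profitable. For every candidate, $x'_{-C}$ and $y_{-C}$ are at total variation distance at most $n\varepsilon/\eta_1$. By (5),
$$\|W_{x'}-W_y\|_\infty\le4Ln\varepsilon/\eta_1\le\eta_2.\tag{8}$$

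*A few entries certify that $C$ cannot deviate.* We construct $F\subseteq A_C$ with $|F|\le\Lambda k$ and the following property:

(∗) If $x'$ is a candidate and $W_{x'}=W_x$ on $F$, then $W_{x'}$ is not profitable.

For any $F$, consider the coalition family given by $C$, the sets $H_i$ and $F$. Use the parameters $y_{-C}$, $\xi_i=v_i+\varepsilon$ and $\omega_a=W_x(a)$. By (8),
$$T_F^{\eta_2}\le W_x\le T_F^{-\eta_2}.$$
The first inequality shows that every score is at most $\eta_2$. The second shows that $T_F^{-\eta_2}$ can only decrease when $F$ grows. Call a box *$F$–critical* if $T_F^{-\eta_2}$ is profitable on it. Such a box is not contained in $F$, and its score is at least $-\eta_2$.

We proceed as in the proof of the sunflower lemma [Erdős and Rado, 1960]. Start with $F_0=\varnothing$. Given $F_j$, choose a maximal collection of $F_j$–critical boxes $B$ whose sets $B\setminus F_j$ are pairwise disjoint. Add these boxes to $F_j$ to obtain $F_{j+1}$.

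Put $\ell_j=nw\kappa k(1+w^2\kappa)^j$. The family of $F_0$ has size at most $\ell_0$. If $j<w$ and the family of $F_j$ has size at most $\ell_j$, then by regularity the collection has fewer than $w\kappa\ell_j$ boxes. So the family of $F_{j+1}$ has size at most $\ell_{j+1}$. Hence $|F_w|\le\ell_w=\Lambda k$.

By maximality, every $F_j$–critical box meets $F_{j+1}\setminus F_j$. An $F_w$–critical box would be $F_j$–critical for every $j<w$, so it would contain $w$ distinct points of $F_w$. It would then be contained in $F_w$, which is impossible. By Lemma 2.1, $T_{F_w}^{-\eta_2}$ is not profitable. By (8), this array dominates the array $W_{x'}$ of every candidate with $W_{x'}=W_x$ on $F_w$. So $F=F_w$ satisfies (∗).

*Reducing the support.* Impose the following linear equations on the probabilities $x'_p(a)$, $a\notin H_p$:

- their sum is the same as in $x_p$;
- $U(x')=v$;
- for each nonempty $C\subseteq N\setminus\{p\}$, $W_{x'}=W_x$ on the set $F$ constructed for $C$.

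There are at most $1+n+n2^{n-1}\Lambda k$ equations, and $x_p$ is a nonnegative solution. A basic nonnegative solution has at most that many nonzero entries. Together with $H_p$, this gives at most $n2^n\Lambda k$ actions.

The resulting profile $x'$ is an ε–SNE. Coalitions without $p$ cannot deviate, by (∗). A coalition containing $p$ faces the same outside strategies and has the same current payoffs as under $x$. □

### 5.3 The algorithm

**Algorithm 1** (ε–SNE finding)

1. Test $k=1,\dots,m$ in order, stopping when $U$ is $k$–regular. If no test succeeds, set $k=m$.
2. For every choice of sets $S_i\subseteq A_i$ with $|S_i|\le n2^n\Lambda k$, search for an ε–SNE supported in $\prod_iS_i$. Return the first one found.
3. Return *non–existence*.

*Proof of Theorem 5.1.* If a test in Step 1 succeeds, correctness follows from Theorem 5.4. Otherwise Step 2 is exhaustive.

To test $k$–regularity, enumerate $\ell$, the family, and the $w\kappa\ell$ scores of a possible tie. There are $m^{O(k)}$ choices. By (S2), each gives a feasibility problem with $O(k)$ variables and $m^{O(1)}$ polynomials of bounded degree. By (R3), it is solved in time $m^{O(k)}$.

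Step 2 also has $m^{O(k)}$ choices, each with $O(k)$ unknown probabilities. By Lemma 2.1, a profile $x$ is an ε–SNE exactly when, for every nonempty $C\subseteq N$, the array $(U_i(\cdot,x_{-C})-U_i(x)-\varepsilon)_{i\in C}$ is profitable on no box. By (R1), the condition for one box involves $O(1)$ polynomials of bounded degree in $x$. So (R3) applies again. A run that ends Step 1 with value $k$ thus takes at most $m^{\alpha k}$ steps, where α depends only on $n$ and κ.

For part 1, choose a constant $k$ with $ck/16>D$. For large $m$, (7) shows that $U$ is $k$–regular with probability at least $1-m^{-D}$, and both conclusions follow. The remaining values of $m$ are covered by increasing $K$.

For part 2, recall that κ, and hence α, depends only on $n$ once $c\ge16$. Choose $\gamma_0$ so large that $c\ge16$, condition (I) holds, and $L\ge\max\{100n,2m^\alpha\}$ for all $m\ge2$. For $\gamma\ge\gamma_0$, run the algorithm with $\gamma_0$. Step 1 reaches $k\ge2$ only if $U$ is not $(k-1)$–regular. By (7), the expected time is at most
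$$m^\alpha+\sum_{k=2}^m m^{\alpha k}\Bigl(2L^{-(k-1)}+2nm^ne^{-L^2/2}\Bigr)=O(m^\alpha).\qquad\square$$

### 5.4 Lower bounds

We now show that perturbed games can be hard–to–solve instances. Say that a game *needs $q$ actions* if it has an ε–SNE and agent 1 uses at least $q$ actions in every ε–SNE. In the next theorem, algorithms are Turing machines, and their guarantees must hold for every base game.

**Theorem 5.5.** *Fix $n\ge3$ and a rational $c\in(0,1]$. Let σ, ε and ρ be positive rationals computable in time polynomial in $m$, with $\sigma,\varepsilon\le m^{-c}$ and $\rho\le\sigma m^{-n}$. Put $q=\lfloor m^{c/(10n)}\rfloor$, and let $m\to\infty$.*

1. *Gaussian model, $\varepsilon\ge\sigma^2m^c$. For some base game, $U$ needs $q$ actions with probability $1-o(1)$. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no polynomial–time algorithm decides ε–SNE existence with error probability at most $1/4$.*
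2. *Uniform model, $\varepsilon\ge\sigma^2m^{c-n}$. For some base game, $U$ needs $q$ actions with probability at least $m^{-n}/2$.*
3. *Uniform model, $\varepsilon\ge\sigma^2m^{c-(n+1)/2}$. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no polynomial–time algorithm decides ε–SNE existence with error probability at most $m^{-n-1}$, and no correct algorithm has polynomial expected time.*

*Proof.* Use the construction of Section 4, with $Z=\{2\}$ in part 2 and $Z=\{2,3\}$ otherwise. Put $\tau=\sigma\lceil m^{c/4}\rceil$. Let $h=\tau$ in the Gaussian model and $h=\tau/m$ in the uniform model, and let
$$\delta=\min\Bigl\{\frac{\varepsilon}{16qh},\ \frac1{9q}\Bigr\}.$$
Since $q\tau\to0$ and $q\varepsilon\to0$, conditions (3) hold for large $m$.

*Gaussian model.* Here $g=b\delta/10\ge\sigma m^{c/2}\ge\tau$ for large $m$. Take $\bar U=G-\tau/2$, except that $\bar U_1(\mathbf o)=\tau/2$. With probability $1-o(1)$ we have $\|U-\bar U\|_\infty\le\tau/2$, which implies (A)–(D).

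*Uniform model.* Here $g\ge g':=\sigma m^{c/2-(n-1)/|Z|}$ for large $m$. Take $\bar U=G-\sigma$, except that $\bar U_1(\mathbf o)=0$. Every payoff other than $U_1(\mathbf o)$ then satisfies (A). For $t\in\{h,g'\}$ we have $2\rho\le t\le\sigma$, so each such payoff lies within $t$ of its ideal value with probability at least $t/(4\sigma)$.

Let $\mathcal E$ be the event that $0\le U_1(\mathbf o)\le h$ and (B) holds. For large $m$,
$$\Pr[\mathcal E]\ge\frac h{2\sigma}\Bigl(\frac{g'}{4\sigma}\Bigr)^{|Z|}\ge m^{-n}.$$
Conditions (C) and (D) concern other payoffs, so they are independent of $\mathcal E$. Each literal or test labels at least $m/(4q)$ actions of each agent concerned. For a given literal or test, the expected numbers of witnesses are therefore at least
$$\frac m{4q}\cdot\frac h{4\sigma}=m^{\Omega(1)}\qquad\text{and}\qquad\Bigl(\frac m{4q}\Bigr)^{n-1}\Bigl(\frac{g'}{4\sigma}\Bigr)^{|Z|}=m^{\Omega(1)},$$
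respectively. The trials are independent, so a union bound over literals and tests gives (C) and (D) with probability $1-o(1)$. Conditioned on $\mathcal E$, the game $U$ is thus a hard–to–solve instance with probability $1-o(1)$.

*Conclusions.* For the support bounds, let Φ consist of one unit clause for each of its $q$ variables, and apply Theorem 4.2.

For the hardness bounds, take a 3SAT formula, choose $m$ polynomially larger than its size, and pad it to $q$ variables. Sample $U$, conditioning on $\mathcal E$ in the uniform model. This can be done in polynomial time with negligible statistical error, since $\mathcal E$ only restricts three payoffs to intervals. By Theorem 4.2, with probability $1-o(1)$ the game has an ε–SNE exactly when the formula is satisfiable. In part 3, conditioning raises the algorithm's error to at most $1/m$. So either algorithm would place 3SAT in $\mathcal{BPP}$.

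Finally, by Markov's inequality, a correct algorithm with polynomial expected time can be cut off after polynomially many steps with error at most $m^{-n-1}$. □

## 6 Conclusions and future research

The alignment of payoffs in a 2–agent SNE is stable, with an optimal linear dependence on ε. The tractability of SNE in perturbed games is stable as well, up to a limit. For a fixed $n\ge3$ and polynomially small σ and ε, the guarantee of constant supports with probability $1-m^{-D}$, for every $D$, ends at $\varepsilon=\sigma^2$ under Gaussian perturbations and at $\varepsilon=\sigma^2/m^n$ under uniform ones, up to arbitrarily small powers of $m$. In the Gaussian model, polynomial time ends at the same point unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

Two questions remain open. For uniform perturbations and $n\ge3$, we locate the computational threshold only between $\sigma^2/m^n$ and $\sigma^2/m^{(n+1)/2}$. Moreover, close to the thresholds our time bound holds with high probability, and we do not know whether it also holds in expectation.
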